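# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR KERNEL DENSITY ESTIMATED PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic constraint can be approximated from samples by a kernel density estimator (KDE). The central theorem of Schuster (2025) asserts that, if the KDE converges uniformly, then limits of solutions of the approximated problems solve the original problem. We show that this is false as stated, even for a one-dimensional Gaussian problem. We then give a short proof under two additional assumptions: the constraint function is lower semicontinuous, and the optimal value is right continuous in the probability level. Neither can be dropped, and the second holds for all but countably many levels. The proof works in any Banach space and needs neither compactness nor uniform convergence. Its only limit theorem from probability is the strong law of large numbers. We also disprove the two companion theorems of that paper and prove corrected versions, which additionally use convexity or compactness.

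**Keywords.** Chance constraints; Kernel density estimation; Consistency; Counterexample.

**2020 Mathematics Subject Classification.** 90C15, 62G07.

## 1. Introduction and Motivation

When a decision must be made before its data are known, one often requires the constraints to hold with a prescribed probability [1, 2]. This probability is rarely available in closed form. Kernel density estimation [3] approximates it from a sample, and has been used for this purpose on flow networks [4]. One then needs to know whether the resulting decisions become optimal as the sample grows.

Schuster [5] states three theorems on this question. The central one, [5, Theorem 3.2], says that if the KDE converges uniformly, then the limit of a convergent sequence of approximate solutions is almost surely optimal. **This theorem cannot be proved at its printed strength, because it is false.** Example 4.1 below satisfies all its assumptions, yet the approximate solutions tend to $1$ while the only solution is $0$. We prove the same conclusion, in the same Banach space setting, after adding lower semicontinuity of the constraint function and right continuity of the optimal value in the probability level.

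The closest valid results that we know are finite-dimensional. Pagnoncelli, Ahmed and Shapiro [7, Proposition 2.2] treat the unsmoothed sample approximation. Peña-Ordieres, Luedtke and Wächter [8, Theorem 3.5] treat compactly supported smoothing. Both assume a compact decision set and a solution that is a limit of strictly admissible points. The proof in [8] first obtains uniform convergence of the probabilities, by combining a uniform law of large numbers in the decision and the bandwidth with a separate theorem on the smoothing error. It then builds a diagonal sequence of admissible points. The argument in [5] passes through uniform convergence, convergence of the admissible sets, and an abstract approximation theorem from [6].

We need none of these intermediate results. One elementary inequality shows that a strictly admissible point is eventually accepted, and that an inadmissible point is eventually rejected together with a neighbourhood. These two facts give the theorem. The comparison with strictly admissible points is taken from [7, 8]. The covering argument adapts classical ideas of Wald [9] and Varadarajan [10]. It is an elementary form of the portmanteau inequality, a familiar tool in the stability theory of stochastic programs; see [11] for that theory.

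Section 2 introduces the problems and Section 3 states the results. Sections 4.1 and 4.2 contain the convergence proofs. Section 4.3, on which those proofs do not depend, shows why assumptions must be added.

## 2. Mathematical Modelling

### 2.1. Optimization with probabilistic constraints

The setting is that of [5]. Let $X$ be a nonempty closed subset of a Banach space $V$, let $f:V\to[-\infty,\infty]$ be continuous, and let $\alpha\in(0,1)$. Let $\xi$ be a random vector in $\mathbb R^d$ with law $\mu$. Let $g:V\times\mathbb R^d\to\mathbb R^m$ be such that, for each $x\in X$, the map $g(x,\cdot)$ is Borel and $g(x,\xi)$ has a density. With $G:=\max_j g_j$, we then have

$$p(x):=\mathbb P(g(x,\xi)\le0)=\mu\{G(x,\cdot)\le0\}=\mu\{G(x,\cdot)<0\}.\tag{2.1}$$

The original problem is

$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad p(x)\ge\alpha.\tag{$P_\infty$}$$

In [5], $f$ is also convex and increasing. We use convexity only in Theorem 3.1 and never use monotonicity.

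With $\inf\emptyset=\infty$, define

$$v:=\inf\{f(x):x\in X,\ p(x)\ge\alpha\},\qquad v^+:=\inf\{f(x):x\in X,\ p(x)>\alpha\}.$$

We write $B_r(x):=\{x'\in X:\|x'-x\|<r\}$ and $L_c:=\{x\in X:f(x)\le c\}$.

### 2.2. Kernel density estimation

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $\mu_N:=\frac1N\sum_{i=1}^N\delta_{\xi_i}$. Let $K$ be a probability density on $\mathbb R^m$. Let $H_N$ be symmetric positive definite matrices, which may depend on the sample. The KDE of the density of $g(x,\xi)$ is

$$\rho_{N,x}(z):=\frac1{N\sqrt{\det H_N}}\sum_{i=1}^NK\big(H_N^{-1/2}(z-g(x,\xi_i))\big).$$

By a change of variables, its integral over $(-\infty,0]^m$ equals

$$p_N(x):=\frac1N\sum_{i=1}^N\int\mathbf 1\{g(x,\xi_i)+H_N^{1/2}u\le0\}\,K(u)\,du.\tag{2.2}$$

The approximated problem is

$$\min f(x)\quad\text{s.t.}\quad x\in X,\quad p_N(x)\ge\alpha.\tag{$P_N$}$$

As in [5], statements about solutions presuppose that they exist. Our only standing assumption on the estimator is that, almost surely,

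$$\tau_N(r):=\int\mathbf 1\{|H_N^{1/2}u|_\infty>r\}\,K(u)\,du\longrightarrow0\qquad\text{for every }r>0.\tag{2.3}$$

By dominated convergence, this holds for every kernel if $H_N\to0$ almost surely.

**Remark 2.1.** Condition (2.3) adds nothing to the assumptions of [5]. It follows from the almost sure $L^1$ convergence of the KDE required in [5, (2.6)], even at a single $x$, by a standard argument (compare [12]). Indeed, $\rho_{N,x}$ is the density of $\lambda_N*\nu_N$, where $\lambda_N$ is the empirical law of the $g(x,\xi_i)$ and $\nu_N$ is the image of $K(u)\,du$ under $H_N^{1/2}$. Almost surely, both $\lambda_N$ and $\lambda_N*\nu_N$ converge weakly to the law of $g(x,\xi)$, whose characteristic function has no zero near the origin. So the characteristic functions $\psi_N$ of $\nu_N$ tend to $1$ near the origin. The inequality $1-\operatorname{Re}\psi_N(2t)\le4(1-\operatorname{Re}\psi_N(t))$ extends this to all $t$, and Lévy's continuity theorem gives (2.3).

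## 3. Main Results

We use the following two assumptions.

**(C)** Each $g_j$ is lower semicontinuous on $X\times\mathbb R^d$.

**(R)** $v^+=v$.

Each of the next three theorems corrects the theorem with the same number in [5]. The second is the main one.

**Theorem 3.1.** *Let $X$ and $f$ be convex. Let $x^*$ solve $(P_\infty)$, with $f(x^*)$ finite and $p(x^*)>\alpha$, and let each $g_j(\cdot,y)$ be upper semicontinuous at $x^*$ for every $y$. Then, almost surely, $x^*$ solves $(P_N)$ for all large $N$.*

**Theorem 3.2.** *Assume (C). Almost surely, every sequence $(x_N)$ of solutions of $(P_N)$ satisfies*

$$\limsup_{N\to\infty}f(x_N)\le v^+,\tag{3.1}$$

*and each of its accumulation points $\bar x$ is admissible for $(P_\infty)$ and satisfies $v\le f(\bar x)\le v^+$. In particular, under (R), $\bar x$ solves $(P_\infty)$. For fixed $X,f,g,\mu$, condition (R) holds for all but countably many $\alpha$.*

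**Theorem 3.3.** *Assume (C) and (R). Let $x^*$ be the unique solution of $(P_\infty)$, and let $L_c$ be compact for some $c>v$. Then, almost surely, every sequence of solutions of $(P_N)$ converges to $x^*$.*

The following two statements explain the added assumptions.

**Proposition 3.4.** *Theorems 3.1, 3.2 and 3.3 of [5] are false as stated. Moreover, even for a uniformly convergent Gaussian KDE, none of the following can be deleted from the theorems above: (R) or (C) from Theorem 3.2, the convexity of $X$ or the semicontinuity from Theorem 3.1, the compactness from Theorem 3.3.*

**Proposition 3.5.** *Assume (C), let $v<c<v^+$, and let $L_c$ be compact. Let $K$ be positive on $(0,\infty)^m$ and zero elsewhere. Then there are deterministic $h_N\to0$ such that, for $H_N=h_N^2I$, almost surely no point of $L_c$ is admissible for $(P_N)$ once $N$ is large. In particular, almost surely no accumulation point of solutions of $(P_N)$ solves $(P_\infty)$.*

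Thus, for problems with (C) and compact sublevel sets, a failure of (R) always allows an estimator satisfying (2.3) to reject all nearly optimal decisions.

If some solution is a limit of points of $X$ with $p>\alpha$, as assumed in [7, 8], then (R) holds by continuity of $f$. The mere existence of a point with $p>\alpha$ is not enough, even when the admissible set is convex; see Example 4.1.

## 4. Proof of the Main Results

### 4.1. Auxiliary lemmas

The $i$-th integral in (2.2) lies in $[0,1]$. It is at least $1-\tau_N(r)$ if $G(x,\xi_i)\le-r$, and at most $\tau_N(r)$ if $G(x,\xi_i)>r$. Averaging gives, for all $x\in X$ and $r>0$,

$$\mu_N\{G(x,\cdot)\le-r\}-\tau_N(r)\ \le\ p_N(x)\ \le\ \mu_N\{G(x,\cdot)\le r\}+\tau_N(r).\tag{4.1}$$

**Lemma 4.1.** *Fix $x\in X$ with $p(x)>\alpha$. Almost surely, $p_N(x)>\alpha$ for all large $N$.*

*Proof of Lemma 4.1.* By (2.1), there is $r>0$ with $\mu\{G(x,\cdot)\le-r\}>\alpha$. By the strong law and (2.3), the left side of (4.1) tends to this number almost surely. □

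**Lemma 4.2.** *Assume (C). Outside a single null set, the following holds. For every $x\in X$ and $\beta>p(x)$, there are $r>0$ and $N_0$ such that $p_N<\beta$ on $B_r(x)$ for all $N\ge N_0$.*

*Proof of Lemma 4.2.* By a box we mean an open box in $\mathbb R^d$ with rational corners. There are countably many finite unions $U$ of boxes. So, almost surely, (2.3) holds and $\mu_N(U)\to\mu(U)$ for all such $U$. Fix such an outcome, and then $x$ and $\beta$.

Call a box $Q$ *good* if $G>r$ on $B_r(x)\times Q$ for some $r>0$. Since $G$ is lower semicontinuous, the good boxes cover $\{G(x,\cdot)>0\}$, a set of measure $1-p(x)>1-\beta$. Hence finitely many of them have a union $U$ with $\mu(U)>1-\beta$, and one $r$ serves for all of these. By (4.1),

$$\sup_{B_r(x)}p_N\le1-\mu_N(U)+\tau_N(r)\longrightarrow1-\mu(U)<\beta.\qquad\square$$

### 4.2. Proof of the theorems

*Proof of Theorem 3.1.* Suppose that $z\in X$ and $f(z)<f(x^*)$. By convexity, the points $z_k:=x^*+(z-x^*)/k$ lie in $X$ and satisfy $f(z_k)<f(x^*)$, so $p(z_k)<\alpha$. But $G(x^*,y)<0$ implies $G(z_k,y)<0$ for large $k$. Fatou's lemma and (2.1) give $\liminf_kp(z_k)\ge p(x^*)>\alpha$, a contradiction. So $x^*$ minimizes $f$ on all of $X$, and Lemma 4.1 completes the proof. □

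*Proof of Theorem 3.2.* If $v^+=\infty$, then (3.1) is trivial. Otherwise, choose $z_k\in X$ with $p(z_k)>\alpha$ and $f(z_k)\to v^+$. By Lemma 4.1, almost surely each $z_k$ is admissible for $(P_N)$ for all large $N$. Hence $\limsup_Nf(x_N)\le f(z_k)$ for every $k$, which gives (3.1).

Now let $\bar x$ be an accumulation point of $(x_N)$. Then $\bar x\in X$, and $f(\bar x)\le v^+$ by continuity. If $p(\bar x)<\alpha$, then Lemma 4.2 with $\beta=\alpha$ gives a ball around $\bar x$ that contains no $x_N$ with $N$ large, which is impossible. So $\bar x$ is admissible, and $f(\bar x)\ge v$.

Finally, $v$ is a nondecreasing function of the level, and $v^+(\alpha)=\inf_{\beta>\alpha}v(\beta)$ is its right limit. A monotone function has at most countably many jumps. □

*Proof of Theorem 3.3.* By (3.1) and (R), the sequence eventually lies in the compact set $L_c$. By Theorem 3.2, its only possible accumulation point is $x^*$. □

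**Remark 4.3.** In Theorems 3.2 and 3.3, assumption (C) enters only through Lemma 4.2. It can be replaced by either of the following.

(i) *$X$ is separable and $g(\cdot,y)$ is continuous on $X$ for every $y$.* This is the type of regularity used in [7, 8]. Take a countable dense set $D\subseteq X$ and replace the boxes by the sets

$$Q_{z,k}:=\{y:G(\cdot,y)\ge1/k\text{ on }B_{1/k}(z)\},\qquad z\in D,\ k\in\mathbb N.$$

They are Borel, because it suffices to test points of $D$. If $G(x,y)>0$, choose $k$ with $G(\cdot,y)\ge1/k$ on $B_{2/k}(x)$, and choose $z\in D\cap B_{1/(2k)}(x)$. Then $Q_{z,k}$ contains $y$ and is good with $r=1/(2k)$. The rest of the proof is unchanged.

(ii) *$p$ is upper semicontinuous on $X$ and $\sup_X|p_N-p|\to0$ almost surely.* Then the conclusion of Lemma 4.2 is immediate. The argument in [5] relies on both properties: it uses the first tacitly and asserts the second in its Lemma 4.1.

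### 4.3. Necessity of the additional assumptions

*Proof of Proposition 3.4.* All examples use one model. Let $d=m=1$, and let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $a\in\{1,-1\}$ and a function $q:V\to\mathbb R$, take

$$g(x,y)=y-a-q(x),\qquad\alpha=\Phi(a),\qquad K=\varphi,\qquad H_N=h_N^2,\quad h_N=N^{-1/5}.$$

Nadaraya's theorem [13] states that a univariate KDE converges uniformly almost surely if the density is uniformly continuous, the kernel has bounded variation, $h_N\to0$, and $\sum_Ne^{-\gamma Nh_N^2}<\infty$ for all $\gamma>0$. These conditions hold here. Changing $x$ translates the KDE and the true density by the same amount. So, almost surely, the KDE converges uniformly in $x$ and $z$ jointly. By Scheffé's lemma it also converges in $L^1$, uniformly in $x$. Thus the convergence hypothesis of [5] holds whether or not it is meant to be uniform in $x$.

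The function $F_N(t):=\frac1N\sum_{i=1}^N\Phi((t-\xi_i)/h_N)$ is an increasing bijection from $\mathbb R$ onto $(0,1)$. Define $s_N$ by $F_N(a+s_N)=\alpha$. Since $p(x)=\Phi(a+q(x))$ and $p_N(x)=F_N(a+q(x))$,

$$p(x)\ge\alpha\iff q(x)\ge0,\qquad\quad p_N(x)\ge\alpha\iff q(x)\ge s_N.\tag{4.2}$$

We claim that, almost surely,

$$s_N\to0,\qquad\text{and}\qquad a\,s_N>0\ \text{ for all large }N.\tag{4.3}$$

The $L^1$ convergence gives $F_N\to\Phi$ pointwise, so $s_N\to0$. For the sign, first let $a=1$. Since $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$,

$$\mathbb EF_N(1)=\Phi\big((1+h_N^2)^{-1/2}\big)\le\alpha-\kappa h_N^2,\qquad\kappa:=\varphi(1)/4.$$

By Hoeffding's inequality [14], an average of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $t>0$ with probability at most $e^{-2Nt^2}$. Hence

$$\mathbb P(s_N\le0)=\mathbb P(F_N(1)\ge\alpha)\le\exp(-2\kappa^2N^{1/5}).$$

This is summable, so the Borel–Cantelli lemma gives (4.3). Replacing each $\xi_i$ by $-\xi_i$ turns $F_N(t)$ into $1-F_N(-t)$ and gives the case $a=-1$.

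In the examples, either $V=\mathbb R$ and $f(x)=x$, or $V=\mathbb R^2$ and $f(x)=x_1+x_2$. So $f$ is continuous, convex and increasing, as [5] requires. By (4.2), each of the problems has a solution for every value of $s_N$. Statements about large $N$ hold almost surely, by (4.3).

**Example 4.1 (no (R)).** Let $a=1$, $X=[0,\infty)$ and $q(x)=\max\{x-1,0\}^2$. Then $g$ is continuously differentiable. Every point of $X$ is admissible for $(P_\infty)$, so the unique solution is $0$. The solution of $(P_N)$ is $0$ if $s_N\le0$, and $1+\sqrt{s_N}$ if $s_N>0$. It therefore converges to $1$, which does not solve $(P_\infty)$. Here $v=0$ and $v^+=1$.

This disproves [5, Theorem 3.2]. It also locates an error in [5, Lemma 4.2]: the inequality $\lim_Np_N(x)\ge\alpha$ does not make $x$ a limit of admissible points of $(P_N)$.

**Example 4.2 (no (C)).** Let $a=-1$ and $X=\mathbb R$. Let $q(x)=x$ for $x<0$ and $q(x)=x-1$ for $x\ge0$. The admissible set of $(P_\infty)$ is $[1,\infty)$, and $v=v^+=1$. For large $N$, the solution of $(P_N)$ is $s_N$. It tends to the inadmissible point $0$.

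**Example 4.3 (passive constraint).** Let $a=-1$, $X=(\mathbb R\times\{0\})\cup\{(-1,1)\}$ and $q(x)=x_1+2x_2$. The point $x^*=(-1,1)$ solves $(P_\infty)$, with $f(x^*)=0$ and $p(x^*)=1/2>\alpha$. For large $N$, the point $(s_N,0)$ is admissible for $(P_N)$ and has negative objective value, so $x^*$ does not solve $(P_N)$. This disproves [5, Theorem 3.1]. That theorem is printed with $\mathbb P(g(x^*,\xi)\ge0)>\alpha$, apparently a misprint, but this inequality holds here too.

The same failure occurs on the convex set $X=\mathbb R$ if semicontinuity is dropped. Take $q(x)=x$ for $x<0$ and $q(x)=1+x$ for $x\ge0$. Then $x^*=0$ and $p(x^*)=1/2$, while the solution of $(P_N)$ is $s_N<0$ for large $N$.

**Example 4.4 (no compactness).** Let $a=-1$ and

$$X=\{(t,0):t\ge0\}\cup\{(-1-t,t):t\ge1\},\qquad q(x)=\frac{x_1+x_2}{\max\{1,x_2\}}.$$

The admissible set of $(P_\infty)$ is the first ray. The unique solution is $x^*=0$, and (C) and (R) hold. Admissible points with $\|x\|\ge1$ satisfy $f(x)>f(x^*)+1/2$, which is the growth assumption of [5, Theorem 3.3]. For large $N$, the solutions of $(P_N)$ are exactly the points $(-1-t,t)$ with $t\ge1/|s_N|$. So no sequence of solutions converges, contrary to that theorem. □

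*Proof of Proposition 3.5.* Since $c<v^+$, we have $p\le\alpha$ on $L_c$. First fix $h>0$, and write $p_N^h$ for (2.2) with $H_N=h^2I$.

Given $x\in L_c$, choose $R\in\mathbb N$ with $\mu\{G(x,\cdot)\le-R\}<\alpha/2$, and put $\eta:=\int_{(R/h,\infty)^m}K>0$. At any $x'\in X$, the $i$-th integral in (2.2) vanishes if $G(x',\xi_i)>0$, and is at most $1-\eta$ if $G(x',\xi_i)>-R$. Hence

$$p_N^h(x')\le(1-\eta)\,\mu_N\{G(x',\cdot)\le0\}+\eta\,\mu_N\{G(x',\cdot)\le-R\}.$$

The proof of Lemma 4.2 also applies to (2.2) with $H_N=0$, which is the empirical frequency. Apply it to $g$ and to the countably many shifts $g+R(1,\dots,1)$. Outside a single null set, we obtain a neighbourhood of $x$ on which, for large $N$,

$$p_N^h<(1-\eta)(\alpha+\eta\alpha/2)+\eta\alpha/2\le\alpha.$$

By compactness, almost surely only finitely many of the events

$$E_N^h:=\{p_N^h(x)\ge\alpha\text{ for some }x\in L_c\}$$

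occur. These events are measurable, because $L_c$ is compact and, by Fatou's lemma, $p_N^h$ is upper semicontinuous in $(x,\xi_1,\dots,\xi_N)$.

Now choose $N_1<N_2<\cdots$ with $\mathbb P\big(\bigcup_{N\ge N_k}E_N^{1/k}\big)\le2^{-k}$. Put $h_N=1/k$ for $N_k\le N<N_{k+1}$, and $h_N=1$ for $N<N_1$. The Borel–Cantelli lemma gives the first assertion. Every accumulation point $\bar x$ of solutions then satisfies $f(\bar x)\ge c>v$. □

## 5. Conclusions

Uniform convergence of the KDE does not guarantee that limits of approximate solutions are optimal. An arbitrarily small bias can remove a whole region on which the probabilistic constraint holds with equality. For a lower semicontinuous constraint function and vanishing bandwidth, such limits are almost surely admissible, and their objective values lie between $v$ and $v^+$. They are therefore optimal at all but countably many probability levels. The proof needs only inequality (4.1) and the strong law for countably many sets. It gives no rate of convergence, which would require quantitative versions of (C) and (R).
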